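# ADAM AMPLIFIES A GRADIENT BIAS ONLY THROUGH ITS CIRCULATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise on token embeddings shifts the expected gradient that the optimizer receives. A recent bound for Adam charges this shift at its squared norm divided by the stability constant $\epsilon$, and it leaves a remainder uncontrolled. We remove the remainder under the same assumptions on the loss and the gradients, and we identify the part of a shift that Adam amplifies. For each smooth, compactly supported shift field $d$ and a sufficiently large gradient scale $G$, the worst-case long-run gradient norm has order $\max\|d\|+\sqrt{G\,\Gamma(d)}$. This holds up to a floor that is independent of $d$ and vanishes as the second-moment rate tends to one. Here $\Gamma(d)$ measures the circulation of $d$ around closed curves, and it is zero exactly for gradient fields. The upper and lower bounds agree up to absolute constants in every dimension. The shift of embedding noise is a gradient field. If the smoothed loss and its gradient are Lipschitz in the noise variance, this shift enters the bound with coefficient one and without $\epsilon$. For bounded losses, noise coupled to a cosine learning rate leaves an excess error of $O(T^{-1/5})$ over the final updates of a run of length $T$.

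## 1 Introduction

Embedding noise is a common regularizer in the fine-tuning of language models (Jain et al., 2024). Noise of variance $s_t$ per coordinate moves the expected gradient away from the clean gradient $g_t$ by a vector of norm at most $C_{\rm b}s_t$. Anonymous (2026) proposes to let $s_t$ follow the learning rate (LR). Theorem 1 of that paper supports the proposal with the following bound for Adam:

$$
\frac{\sum_t q_t\,\mathbb E\|g_t\|_{P_t}^2}{\sum_t q_t}
\le \frac{2\Delta\mathcal L}{\sum_t q_t}
+\frac{3C_{\rm b}^2}{\epsilon}\,\frac{\sum_t q_ts_t^2}{\sum_t q_t}
+(\text{step size terms})+\frac{2\mathcal J_T^+}{\sum_t q_t}.
\tag{1}
$$

Here $q_t$ is the corrected step size, $P_t$ is Adam's diagonal scaling, and $\Delta\mathcal L$ is the initial gap.

The bound has three weaknesses. The remainder $\mathcal J_T^+$ depends on the trajectory, and hence on the noise, and it is not shown to be small. The noise term is divided by $\epsilon$, which is typically $10^{-8}$. Finally, under a cosine LR, coupling reduces the noise term only to about $5/8$ of its value under fixed noise, however long the run is.

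Bounds for stochastic gradient descent (SGD) need only the size of a shift. We show that the error of Adam also depends on the work that the shift does along closed curves.

- We prove a bound with no trajectory-dependent remainder (Theorem 1). In the metric of Eq. (1), the remainder becomes an explicit term of order $1-b_2$, where $b_2$ is the second-moment rate. In the Euclidean norm, a gradient field may be subtracted from the shift before its amplified cost is computed.
- We prove a matching lower bound for each individual shift field (Theorem 2). Some fields do incur the factor $1/\epsilon$, so no analysis based only on the norm of the shift can remove it.
- We show that embedding noise is not amplified (Corollary 1), and that coupling it to the LR makes its effect vanish at the end of a finite schedule (Corollary 2).

## 2 Related Work

**Biased gradients.** For SGD with small steps, a bias of norm $B$ leaves an average gradient norm of at most $B$ in the long run (Ajalloeian and Stich, 2020). Surendran et al. (2024) treat time-dependent bias for Adagrad, RMSProp, and AMSGrad with bounded stochastic gradients. That work and Anonymous (2026) are the closest to ours. Both control the bias through a scalar bound and use bounds on the eigenvalues of the preconditioner. Neither separates gradient fields from other fields of the same size.

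**Adam with unbiased gradients.** With fixed rates, Adam (Kingma and Ba, 2015) can fail to converge even without a shift (Reddi et al., 2018; Dereich et al., 2025). Défossez et al. (2022) bound its error for bounded gradients. Under conditional variance bounds, Wang et al. (2023) obtain a floor of order $(1-b_2)^{1/4}$, and the rate $T^{-1/4}$ when $b_2$ is tuned to the horizon. Jin et al. (2026) cover generalized smoothness. Liu (2026) obtains a floor of the same order for nonsmooth losses, equal momentum rates, and a randomized LR. At zero shift our floor also has this order, and it needs only an unconditional second moment.

**Techniques.** Logarithmic telescoping of adaptive denominators is standard (Ward et al., 2020; Défossez et al., 2022). Monotonicity of the rescaled denominator underlies the online learning view of Adam (Ahn et al., 2024). Descent on a changing smoothed loss is used in Gaussian homotopy (Iwakiri et al., 2022), and Starnes and Webster (2023) combine Gaussian smoothing with Adam. Our $\Gamma(d)$ is a version of the critical value of Mañé (1997), and Proposition 1 adapts the formula of Contreras et al. (1998) for that value. The last step of our lower bound uses the ODE method, developed for Adam by Barakat and Bianchi (2021). To our knowledge, the link between this critical value and the error of Adam is new.

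## 3 Setting

### 3.1 Adam with a shifted gradient

The parameters are $\phi_t\in\mathbb R^n$, the clean loss is $\mathcal L$, and $g_t=\nabla\mathcal L(\phi_t)$. The initial point, the LRs $\eta_t\ge0$, and the variances $s_t\ge 0$ are deterministic. Starting from $m_0=\psi_0=0$, Adam computes

$$
m_t=b_1m_{t-1}+(1-b_1)\hat g_t,\qquad
\psi_t=b_2\psi_{t-1}+(1-b_2)\hat g_t^{\odot2},\qquad
\phi_{t+1}=\phi_t-q_tP_tm_t,
$$

where

$$
q_t=\frac{\eta_t}{1-b_1^t},\qquad \hat\psi_t=\frac{\psi_t}{1-b_2^t},\qquad
P_t=\operatorname{diag}\Big(\frac1{\sqrt{\hat\psi_{t,i}}+\epsilon}\Big).
$$

We take $\epsilon>0$, $0\le b_1\le b_2$, and $1/2\le b_2<1$, which includes the usual settings. We write $\delta=1-b_2$ and $\|v\|_P^2=v^\top Pv$. The history before $\hat g_t$ is drawn is $\mathcal F_t$. The letter $C$ without a subscript denotes an absolute constant that may change between occurrences.

**Assumption 1.** *(i) $\mathcal L$ is bounded below and $L_0$-smooth. (ii) $\hat g_t=g_t+d_t+\zeta_t$, where $d_t$ is $\mathcal F_t$-measurable and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. (iii) $\|d_t\|\le C_{\rm b}s_t$. (iv) $\mathbb E\|\hat g_t\|^2\le G^2$ for all $t$.*

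These are the four assumptions behind Eq. (1). Let $\sigma\le G$ satisfy $\mathbb E\|\zeta_t\|^2\le\sigma^2$ for all $t$. The choice $\sigma=G$ is always valid.

For a window $I=\{T_0,\dots,T\}$ with positive total step size, define

$$
S_I=\sum_{t\in I}q_t,\qquad
\operatorname{Av}_I[z_t]=\frac1{S_I}\sum_{t\in I}q_tz_t,\qquad
V_I=q_{T_0}+q_T+\sum_{t=T_0+1}^T|q_t-q_{t-1}|.
$$

We measure stationarity by $\mathcal N_I=\operatorname{Av}_I[\mathbb E\|g_t\|]$.

### 3.2 Potentials and circulation

Deterministic functions $R_1,\dots,R_T$ on $\mathbb R^n$ are *admissible potentials* if their gradients are bounded, each $R_t-R_{t-1}$ is bounded above, and each $F_t=\mathcal L+R_t$ is bounded below and $L$-smooth, with $L\ge L_0$. They are used only in the analysis, and $R_t\equiv0$ is always admissible.

The part of a shift that a potential does not explain is charged through

$$
H(r)=\max_{\|w\|_\infty\le1}\big\{\langle r,w\rangle-\epsilon\|w\|^2\big\}=\sum_{i=1}^n h(r_i),
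\qquad
h(x)=\begin{cases}x^2/(4\epsilon),&|x|\le2\epsilon,\\ |x|-\epsilon,&|x|>2\epsilon.\end{cases}
\tag{2}
$$

In particular, $H(r)\le\min\{\|r\|_1,\|r\|^2/(4\epsilon)\}$.

The *circulation rate* of a continuous, compactly supported field $d:\mathbb R^n\to\mathbb R^n$ is

$$
\Gamma(d)=\sup_\gamma\frac1\tau\int_0^\tau\big(\langle d(\gamma),\dot\gamma\rangle-\epsilon\|\dot\gamma\|^2\big)\,du.
\tag{3}
$$

The supremum is over all $\tau>0$ and all closed piecewise affine curves $\gamma:[0,\tau]\to\mathbb R^n$ with $\|\dot\gamma\|_\infty\le1$. Constant curves give $\Gamma(d)\ge0$.

## 4 Analysis

Fix admissible potentials. Put $\nu_t=\sup_\phi\|\nabla R_t-\nabla R_{t-1}\|$ and

$$
M=G+\max_{t\le T}\Big(C_{\rm b}s_t+\sup_\phi\|\nabla R_t\|\Big),\qquad
\Lambda=\log\Big(e+\frac{M}{\epsilon\delta^2}\Big).
$$

The bound involves a gap, a floor, and a step size term:

$$
\begin{aligned}
\Delta_I&=\mathbb EF_{T_0}(\phi_{T_0})-\inf F_T+\sum_{t=T_0+1}^T\sup_\phi(R_t-R_{t-1}),\\
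\Phi&=\min\{\sqrt{n\delta}\,\sigma,\ \delta\sigma^2/\epsilon\},\\
\Omega_I&=\frac{\Lambda}{\delta^2S_I}\Big(nL\sum_{t\in I}q_t^2+\sqrt n\sum_{t=T_0+1}^Tq_t\nu_t+\sqrt n\,MV_I\Big).
\end{aligned}
$$

**Theorem 1** (Adam with a shifted gradient). *Under Assumption 1, for every window and all admissible potentials,*

$$
\mathcal N_I\le C_{\rm b}\operatorname{Av}_I[s_t]
+C\sqrt{(G+\epsilon)\Big(\frac{\Delta_I}{S_I}+\operatorname{Av}_I\big[\mathbb EH(d_t-\nabla R_t(\phi_t))\big]+\Phi+\Omega_I\Big)}.
\tag{4}
$$

*With $R_t\equiv0$, we also have*

$$
\operatorname{Av}_I\big[\mathbb E\|g_t\|_{P_t}^2\big]
\le C\Big(\frac{\Delta_I}{S_I}+\frac{C_{\rm b}^2\operatorname{Av}_I[s_t^2]+\delta\sigma^2}{\epsilon}+\Big(1+\frac M\epsilon\Big)\Omega_I\Big).
\tag{5}
$$

Appendix A gives the proof. For the whole run with $R_t\equiv0$, the gap is $\Delta\mathcal L=\mathcal L(\phi_1)-\inf\mathcal L$. If the variances are bounded, $\eta_t$ eventually decreases to zero, and $\sum_t\eta_t=\infty$, then $\Omega_I\to0$. Thus Eq. (5) has the form of Eq. (1), with the explicit term $C(1-b_2)\sigma^2/\epsilon$ in place of the remainder.

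Equation (4) goes further because the potentials are free. For a fixed shift field, the best choice leaves exactly the circulation rate.

**Proposition 1** (Circulation as a distance to gradient fields). *For every continuous, compactly supported $d$,*

$$
\Gamma(d)=\inf_R\ \sup_\phi H\big(d(\phi)-\nabla R(\phi)\big),
$$

*where $R$ ranges over bounded smooth functions with bounded first and second derivatives. Moreover, $\Gamma(d)=0$ if and only if $d$ is a gradient field.*

Appendix B.1 gives the proof. To state the matching lower bound, fix any LR shape $\alpha:[0,1]\to[0,1]$ of bounded variation and positive integral. Given $S$ and $T$, take $\eta_t$ proportional to $\alpha(t/T)$, normalized so that $\sum_{t\le T} q_t=S$.

A *problem with shift $d$* consists of a loss, an initial point, and a rule for drawing gradients. It must satisfy (i) and (ii) with $d_t=d(\phi_t)$, and it must satisfy (iv) for each $S$ once $T$ is large enough. The worst-case long-run error is

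$$
\mathcal W(d)=\sup_{\text{problems with shift }d}\ \limsup_{S\to\infty}\ \limsup_{T\to\infty}\ \mathcal N_{\{1,\dots,T\}}.
$$

The two limits remove the effects of the step size and of the initial gap.

**Theorem 2** (The cost of each shift field). *Let $d$ be smooth and compactly supported, let $B=\max_\phi\|d(\phi)\|$, and let $G\ge256\max\{\Gamma(d),\sqrt n\,\epsilon\}$. Then*

$$
\frac{B+\sqrt{G\,\Gamma(d)}}{513}
\ \le\ \mathcal W(d)\ \le\
B+C\sqrt{G\,\Gamma(d)}+CG(n\delta)^{1/4}.
\tag{6}
$$

Appendices B.2 and B.3 give the proof. The last term does not involve $d$ and vanishes as $b_2\to1$. In the lower bound, the shift drives Adam around a loop. Where the stochastic gradients are small, Adam normalizes them and climbs the clean loss quickly. Where they are large, it descends slowly and spends many updates on a steep slope.

For example, let $n=2$ and let $d$ be tangent to the unit circle, with its maximal norm $B$ along that circle. Traversing the circle at constant speed gives $\Gamma(d)\ge h(B)$, and $R=0$ gives $\Gamma(d)\le2h(B)$. Up to the floor, the error in Eq. (6) then has order $\min\{\sqrt{GB},\,B\sqrt{G/\epsilon}\}$. A gradient field of the same size costs only $B$.

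Embedding noise is of the second kind. Let $\ell(\phi,E)$ be the minibatch loss with embeddings $E$. Define $\mathcal L_s(\phi)=\mathbb E\,\ell(\phi,E+\sqrt sZ)$, averaging over the minibatch and a standard Gaussian $Z$, so that $\mathcal L_0=\mathcal L$.

**Assumption 2.** *We have $\mathbb E[\hat g_t\mid\mathcal F_t]=\nabla\mathcal L_{s_t}(\phi_t)$ and $s_t\le s_{\max}$. For $s,s'\in[0,s_{\max}]$, the function $\mathcal L_s$ is $L_0$-smooth, and everywhere*

$$
|\mathcal L_s-\mathcal L_{s'}|\le C_0|s-s'|,\qquad
\|\nabla\mathcal L_s-\nabla\mathcal L_{s'}\|\le C_{\rm b}|s-s'|.
$$

By the heat equation, these inequalities follow from bounds on the expected Laplacians of $\ell$ and $\nabla_\phi\ell$ in the embeddings. Anonymous (2026) uses derivative bounds of the second kind. The first is an additional requirement.

**Corollary 1** (Embedding noise is not amplified). *Under Assumptions 1 and 2, suppose that $s_t$ is first nondecreasing and then nonincreasing. For $I=\{1,\dots,T\}$ and $R_t=\mathcal L_{s_t}-\mathcal L$,*

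$$
\mathcal N_I\le C_{\rm b}\operatorname{Av}_I[s_t]
+C\sqrt{(G+\epsilon)\Big(\frac{\Delta\mathcal L+2C_0s_{\max}}{S_I}+\Phi+\Omega_I\Big)},
$$

*and the sum $\sum_tq_t\nu_t$ in $\Omega_I$ is at most $2C_{\rm b}s_{\max}\max_tq_t$.*

For comparison, converting Eq. (1) to the Euclidean norm by Cauchy–Schwarz gives the noise term $\sqrt{3(1+G/\epsilon)}\,C_{\rm b}\operatorname{Av}_I[s_t^2]^{1/2}$. At $G=1$ and $\epsilon=10^{-8}$, this is more than $10^4$ times the noise term of Corollary 1.

A late window shows what coupling achieves at the end of training.

**Corollary 2** (The end of a finite schedule). *Let $\mathcal L$ be bounded, and let Assumption 1 hold uniformly in $T$. Take $\eta_t=\eta_{\max}\alpha(t/T)$ and $s_t=s_{\max}\alpha(t/T)^\beta$ with fixed positive peaks. Suppose that, near $u=1$, the shape $\alpha(u)$ is nonincreasing and comparable to $(1-u)^k$ for some $k>0$. Let $I$ contain the last $\lceil T^{2k/(2k+1)}\rceil$ updates. If $\beta\ge1$, then*

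$$
\mathcal N_I\le C\sqrt{(G+\epsilon)\Phi}+O\big(T^{-k/(4k+2)}\big).
$$

*Under Assumption 2, the same holds for all $\beta\ge1/2$. The implied constant depends on the fixed parameters.*

Appendix C proves both corollaries. A cosine LR has $k=2$ and gives $O(T^{-1/5})$. The cross-entropy loss is bounded whenever the logits are bounded, as they are when a final normalization layer and the output matrix are frozen.

**Scope of the results.** Theorem 2 determines the dependence on a fixed shift field up to absolute constants and the floor. The corollaries are upper bounds for scheduled noise. All results concern stationarity of the training loss and make no claim about benchmark quality.

## 5 Conclusion

The cost of a gradient shift under Adam has two parts. One is its size, as for SGD. The other is set by its circulation and can be much larger. Embedding noise has no circulation, so its cost avoids the factor $1/\epsilon$, and coupling it to the LR removes this cost at the end of training.

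## Limitations

Unlike Eq. (1), our bounds require $b_1\le b_2$ and $b_2\ge1/2$. They are informative only when $V_I/S_I$ is small. We have not optimized the dependence of $\Omega_I$ on $n$ and $\delta$, and we do not recover the $T^{-1/4}$ rate known for unbiased gradients with conditional variance bounds. The floor and the step size term can be numerically large for language models. The lower bound uses a constructed loss, whose smoothness constant depends on $d$, $G$, and $\epsilon$, and state-dependent noise. We do not treat reshuffling, clipping, or weight decay.

## A The Upper Bound

The proof never takes a conditional expectation of $P_t$. It uses summation by parts to replace Adam's steps with positive multiples of a long average of past gradients.

Absolute values, square roots, and maxima of vectors are taken by coordinate, and $\|z\|_{L^2}=(\mathbb E\|z\|^2)^{1/2}$. The function $h$ is even, convex, and nondecreasing on $[0,\infty)$. Equation (2) gives

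$$
h(\lambda x)\le\lambda^2h(x)\quad(\lambda\ge1),\qquad \frac{x^2}{|x|+\epsilon}\le4h(x).
\tag{7}
$$

### A.1 Averaging estimates

Let $\theta=\sqrt{b_2}$. Define two probability distributions on the integers,

$$
K_j=\sum_{l=0}^j(1-b_1)b_1^l\,\delta b_2^{j-l}\quad(j\ge0),\qquad
\pi_j=\frac{1-\theta}{1+\theta}\theta^{|j|},
$$

with $K_j=0$ for $j<0$. The mean of $|j|$ is $b_1/(1-b_1)+b_2/\delta$ under $K$ and $2\theta/\delta$ under $\pi$. Both are at most $2/\delta$. Since $b_1/\theta\le\sqrt{b_1}$ and $1-\theta=\delta/(1+\theta)$,

$$
(1-b_1)\sum_{l\ge0}(b_1/\theta)^l\le2,\qquad
K_j\le2\delta\theta^j,\qquad
\sum_{l>j}K_l\le4\theta^j,\qquad
\delta\theta^{|j|}\le4\pi_j.
\tag{8}
$$

For a sequence $z_1,\dots,z_T$, extended by zero, put

$$
\bar z_t=\sum_{j\ge0}K_jz_{t-j},\qquad z_t^*=\max_{t\le j\le T}\theta^{j-t}|z_j|.
$$

Let $y_t=\sum_jK_j\hat g_{t-j}$. Equivalently, $y_0=0$ and $y_t=b_2y_{t-1}+\delta m_t$. Finally, set $p_t=q_t$ for $t\in I$ and $p_t=0$ otherwise. The total variation of $p$ is $V_I$.

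**Lemma 1** (Averaging estimates).

*(a) $|m_t|\le2\sqrt{\psi_t/\delta}$ and $|y_t|\le2\sqrt{\psi_t}$. In particular, $\|\phi_{t+1}-\phi_t\|\le2q_t\sqrt{n/\delta}$.*

*(b) Every sequence satisfies*

$$
(\bar z)_t^*\le8\sum_{l=1}^T\pi_{t-l}|z_l|,\qquad
(\bar z-z)_t^*\le\frac{16}\delta\sum_{l=1}^T\pi_{t-l}|z_l-z_{l-1}|.
$$

*(c) $\|(\bar\zeta)_t^*\|_{L^2}\le C\sqrt\delta\,\sigma$.*

*(d) If $0\le z_l\le Z$ are numbers, then $\sum_tp_t\sum_l\pi_{t-l}z_l\le\sum_lp_lz_l+2ZV_I/\delta$. The same holds with $K$ in place of $\pi$.*

*Proof.* (a) We have $|\hat g_t|\le\sqrt{\psi_t/\delta}$. Cauchy–Schwarz gives $|\delta\sum_{j\ge0}b_2^j\hat g_{t-j}|\le\sqrt{\psi_t}$. Average these inequalities at times $t-l$ with weights $(1-b_1)b_1^l$. Then use $\sqrt{\psi_{t-l}}\le\theta^{-l}\sqrt{\psi_t}$ and Eq. (8). The step bound follows from $\hat\psi_t\ge\psi_t$.

(b) Equation (8) gives $|\bar z_j|\le2\delta\sum_{l\le j}\theta^{j-l}|z_l|$. It also gives

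$$
|\bar z_j-z_j|=\Big|\sum_{l\le j}\Big(\sum_{i>j-l}K_i\Big)(z_l-z_{l-1})\Big|
\le4\sum_{l\le j}\theta^{j-l}|z_l-z_{l-1}|.
$$

For $j\ge\max\{t,l\}$ we have $\theta^{j-t}\theta^{j-l}\le\theta^{|t-l|}\le4\pi_{t-l}/\delta$, which proves both claims.

(c) Let $\zeta'_j=\delta\sum_{l\le j}b_2^{j-l}\zeta_l$ and $Z_t=\sup_{j\ge t}\theta^{j-t}|\zeta'_j|$ for $t\in\mathbb Z$. Split the indices $j\ge t$ into consecutive blocks of length $N=\lceil1/\delta\rceil$. On a block that ends at $J$, we have $b_2^{j-J}\le b_2^{-1/\delta}\le4$, so

$$
|\zeta'_j|\le4\Big|\delta\sum_{l\le j}b_2^{J-l}\zeta_l\Big|.
$$

The sum is a martingale in $j$. Doob's $L^2$ inequality in each coordinate gives $\mathbb E\|\max_{j\in\text{block}}|\zeta'_j|\|^2\le64\delta\sigma^2$. Block number $i\ge0$ enters $Z_t^2$ with weight at most $b_2^{iN}\le e^{-i}$. Hence $\mathbb E\|Z_t\|^2\le C\delta\sigma^2$. Now apply Minkowski's inequality to $(\bar\zeta)_t^*\le\sum_{l\ge0}(1-b_1)b_1^lZ_{t-l}$.

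(d) The left side is $\sum_j\pi_j\sum_lp_{l+j}z_l$, and $\sum_l|p_{l+j}-p_l|\le|j|V_I$. Use the bound on the mean of $|j|$. The argument for $K$ is the same. □

### A.2 A pathwise descent inequality

**Lemma 2.** *Fix one coordinate, any realization of the input gradients, and any real numbers $a_1,\dots,a_T$. Put $c_t=\sqrt{1-b_2^t}$, $A_t=p_tc_ta_t$, and $\rho_t=(y-a)_t^*$, with $A_0=A_{T+1}=\rho_{T+1}=0$. Then*

$$
\frac14\sum_tp_tP_ty_t^2
\le\sum_tp_ta_tP_tm_t+1084\sum_tp_th(\rho_t)
+\frac5\delta\sum_{t=1}^{T+1}|A_t-A_{t-1}|\log\Big(e+\frac{\rho_t}{\epsilon\sqrt\delta}\Big).
$$

*Proof.* Let $D_t=c_t/P_t=\sqrt{\psi_t}+\epsilon c_t$ for $t\le T$, and let $D_{T+1}=D_T$. Then

$$
D_{t+1}\ge\theta D_t,\qquad |y_t|\le2D_t,\qquad D_t\ge\epsilon\sqrt\delta.
$$

**Summation by parts.** Define $\omega_t=(1-b_2D_t/D_{t+1})/\delta$. It satisfies $\omega_t\ge(1-\theta)/\delta\ge1/2$. Substituting $m_t=(y_t-b_2y_{t-1})/\delta$ gives

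$$
\begin{aligned}
\sum_tp_ta_tP_tm_t
&=\sum_{t=1}^T\frac{A_ty_t}{D_t}\omega_t-\frac{b_2}\delta\sum_{t=1}^T(A_{t+1}-A_t)\frac{y_t}{D_{t+1}}\\
&\ge\sum_{t=1}^T\frac{A_ty_t}{D_t}\omega_t-\frac2\delta\sum_{t=1}^{T+1}|A_t-A_{t-1}|.
\end{aligned}
\tag{9}
$$

Put $X_t=\rho_t/D_t$. If $a_ty_t<0$, then $|y_t|\le\rho_t$, and therefore $|y_t|/D_t\le\min\{2,X_t\}\le3X_t/(1+X_t)$. In all cases $(a_ty_t)_+\ge y_t^2-\rho_t|y_t|$. Separating the positive and negative parts yields

$$
\frac{A_ty_t}{D_t}\omega_t\ge\frac12p_tP_t(y_t^2-\rho_t|y_t|)-3|A_t|\frac{X_t\omega_t}{1+X_t}.
\tag{10}
$$

**Removing the weight $\omega_t$.** Since $\rho_t\ge\theta\rho_{t+1}$, we have $\delta X_t\omega_t\le X_t-\theta^3X_{t+1}$. Let $Y_t=\log(1+\theta^3X_t)$. Concavity of the logarithm gives

$$
\frac{X_t-\theta^3X_{t+1}}{1+X_t}\le\log(1+X_t)-Y_{t+1},\qquad
\log(1+X_t)-Y_t\le\frac{1-\theta^3}{\theta^3}\frac{X_t}{1+X_t}.
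$$

Because $b_2\ge1/2$, we have $(1-\theta^3)/\theta^3\le5\delta$. Thus

$$
\frac{X_t\omega_t}{1+X_t}\le\frac{5X_t}{1+X_t}+\frac{Y_t-Y_{t+1}}\delta.
$$

Multiply by $|A_t|$ and sum by parts, using $A_0=Y_{T+1}=0$:

$$
\sum_t|A_t|\frac{X_t\omega_t}{1+X_t}
\le5\sum_t|A_t|\frac{X_t}{1+X_t}+\frac1\delta\sum_t|A_t-A_{t-1}|Y_t.
\tag{11}
$$

**Absorbing the cross terms.** From $|a_t|\le|y_t|+\rho_t$, the inequality $c_t/(D_t+\rho_t)\le1/(\epsilon+\rho_t)$, and Eq. (7),

$$
|A_t|\frac{X_t}{1+X_t}\le p_t\big(\rho_tP_t|y_t|+4h(\rho_t)\big).
\tag{12}
$$

Apply Eq. (2) with $w=P_t|y_t|/2\le1$, and use $\epsilon P_t\le1$:

$$
16\rho_tP_t|y_t|\le h(32\rho_t)+\tfrac14\epsilon P_t^2y_t^2\le1024\,h(\rho_t)+\tfrac14P_ty_t^2.
\tag{13}
$$

In Eqs. (9)–(12), the total coefficient of $p_t\rho_tP_t|y_t|$ is $1/2+15\le16$, and that of $p_th(\rho_t)$ is $60$. Equation (13) and $2+3Y_t\le5\log(e+\rho_t/(\epsilon\sqrt\delta))$ finish the proof. □

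### A.3 Proof of Theorem 1

Let $a_t=\nabla F_t(\phi_t)$ and $r_t=d_t-\nabla R_t(\phi_t)$, so that $\hat g_t=a_t+r_t+\zeta_t$. Jensen's inequality gives $\|g_t+d_t\|_{L^2}\le G$. Hence $g_t$, $d_t$, $a_t$, and $r_t$ have $L^2$ norm at most $M$. We sum Lemma 2 over the coordinates and bound the expectations of its three terms.

**The descent term.** Smoothness and Lemma 1(a) give

$$
q_t\langle a_t,P_tm_t\rangle\le F_t(\phi_t)-F_t(\phi_{t+1})+2Lnq_t^2/\delta.
$$

The expected sum over $I$ is therefore at most $\Delta_I+2S_I\Omega_I$.

**The term with $h$.** Let $z_t=\|a_t-a_{t-1}\|_{L^2}\le2M$ for $1\le t\le T$, with $a_0=0$. For $t>T_0$, Lemma 1(a) gives $z_t\le2Lq_{t-1}\sqrt{n/\delta}+\nu_t$. Consequently,

$$
\sum_tp_tz_t\le2MV_I+2L\sqrt{n/\delta}\sum_{t\in I}q_t^2+\sum_{t=T_0+1}^Tq_t\nu_t
\le\frac{2\delta S_I\Omega_I}{\sqrt n\,\Lambda}.
\tag{14}
$$

Lemma 1(b), Minkowski's inequality, and Lemma 1(d) now give

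$$
\sqrt n\operatorname{Av}_I\big[\|(\bar a-a)_t^*\|_{L^2}\big]\le C\Omega_I.
\tag{15}
$$

The same argument proves Eq. (15) with $g$ in place of $a$.

We have $\rho_t\le(\bar r)_t^*+(\bar\zeta)_t^*+(\bar a-a)_t^*$. By convexity and Eq. (7), $H(\rho_t)$ is at most three times the sum of $H$ over these three vectors. For the first vector, Lemma 1(b) gives $H((\bar r)_t^*)\le64\sum_l\pi_{t-l}H(r_l)$, and we apply Lemma 1(d) with $\mathbb EH(r_l)\le\sqrt nM$. For the second, Lemma 1(c) and the two upper bounds on $H$ give $\mathbb EH((\bar\zeta)_t^*)\le C\Phi$. For the third, we use $H(v)\le\sqrt n\|v\|$ and Eq. (15). Together,

$$
\operatorname{Av}_I[\mathbb EH(\rho_t)]\le C\big(\operatorname{Av}_I[\mathbb EH(r_t)]+\Phi+\Omega_I\big).
$$

**The variation term.** Lemma 1(b) and (c) imply $\|\rho_t\|_{L^2}\le CM/\delta$. The function $\log^2(e+x)$ is concave for $x\ge0$, so

$$
\mathbb E\log^2\Big(e+\frac{\rho_{t,i}}{\epsilon\sqrt\delta}\Big)\le C\Lambda^2.
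$$

Since $c_t$ increases within $[0,1]$, the sequence $p_tc_t$ has total variation at most $2V_I$. Thus $\sum_t\|A_t-A_{t-1}\|_{L^2}\le\sum_tp_tz_t+2MV_I$. By Cauchy–Schwarz and Eq. (14), the expected variation term is at most

$$
\frac{C\sqrt n\,\Lambda}\delta\Big(\sum_tp_tz_t+2MV_I\Big)\le CS_I\Omega_I.
$$

The three estimates prove

$$
\operatorname{Av}_I\big[\mathbb E\|y_t\|_{P_t}^2\big]\le C\mathcal E,\qquad
\mathcal E:=\frac{\Delta_I}{S_I}+\operatorname{Av}_I[\mathbb EH(r_t)]+\Phi+\Omega_I.
\tag{16}
$$

**Return to the clean gradient.** The vector $\hat\psi_t$ is a weighted average of past squared gradients. Hence $\mathbb E\|P_t^{-1}\|_{\rm op}\le\epsilon+(\mathbb E\sum_i\hat\psi_{t,i})^{1/2}\le\epsilon+G$. Cauchy–Schwarz and Eq. (16) give $\operatorname{Av}_I[\mathbb E\|y_t\|]\le C\sqrt{(G+\epsilon)\mathcal E}$. Also,

$$
y_t-g_t=\bar d_t+\bar\zeta_t+(\bar g_t-g_t).
\tag{17}
$$

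Applying Lemma 1(d), Lemma 1(c), and Eq. (15) to these three terms gives

$$
\mathcal N_I\le C_{\rm b}\operatorname{Av}_I[s_t]+C\sqrt{(G+\epsilon)\mathcal E}+C\sqrt\delta\,\sigma+C\Omega_I.
$$

We have $\delta\sigma^2\le(G+\epsilon)\Phi$. If $\Omega_I\le G$, then $\Omega_I\le\sqrt{G\Omega_I}$, and Eq. (4) follows. If $\Omega_I>G$, Eq. (4) follows from the direct bound $\mathcal N_I\le C_{\rm b}\operatorname{Av}_I[s_t]+G$.

For Eq. (5), take $R_t\equiv0$, so that $H(r_t)\le C_{\rm b}^2s_t^2/(4\epsilon)$. Use

$$
\|g_t\|_{P_t}^2\le2\|y_t\|_{P_t}^2+\frac2\epsilon\|y_t-g_t\|^2
$$

together with Eqs. (16) and (17). Jensen's inequality and Lemma 1(d) give $\operatorname{Av}_I[\mathbb E\|\bar d_t\|^2]\le C_{\rm b}^2\operatorname{Av}_I[s_t^2]+2M\Omega_I$. Lemma 1(c) gives $\mathbb E\|\bar\zeta_t\|^2\le C\delta\sigma^2$. Finally, $\|\bar g_t-g_t\|_{L^2}\le2M$ and Eq. (15) give $\operatorname{Av}_I[\mathbb E\|\bar g_t-g_t\|^2]\le CM\Omega_I$. □

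## B Circulation

Throughout this appendix, $\Gamma=\Gamma(d)$.

### B.1 Proof of Proposition 1

A gradient integrates to zero around a closed curve. By Eq. (2), every closed piecewise $C^1$ curve with $\|\dot\gamma\|_\infty\le1$ therefore satisfies

$$
\int_0^\tau\big(\langle d(\gamma),\dot\gamma\rangle-\epsilon\|\dot\gamma\|^2\big)\,du\le\tau\sup_\phi H(d-\nabla R).
\tag{18}
$$

So $\Gamma$ is at most the infimum.

For the reverse inequality, let $U(x)$ be the supremum of

$$
\int\big(\langle d(\gamma),\dot\gamma\rangle-\epsilon\|\dot\gamma\|^2-\Gamma\big)\,du
$$

over piecewise affine paths that end at $x$ and satisfy $\|\dot\gamma\|_\infty\le1$. The starting point and duration are free. Duration zero gives $U\ge0$.

To bound $U$ above, take a closed cube that contains the support of $d$. The integrand is nonpositive outside the cube, so we may discard the parts of a path before its first visit and after its last visit to the cube. Close the remaining path by a segment inside the cube, traversed at unit $\ell_\infty$ speed. The integral over this segment is bounded uniformly, and the integral over the closed path is nonpositive by Eq. (3). Hence $U$ is bounded.

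Appending a segment to a path shows that, for $\|w\|_\infty\le1$ and $u>0$,

$$
U(x+uw)-U(x)\ge\int_0^u\big(\langle d(x+vw),w\rangle-\epsilon\|w\|^2-\Gamma\big)\,dv.
$$

In particular, $U$ is Lipschitz. Convolve this inequality with a smooth, compactly supported probability density $\varrho$, divide by $u$, and let $u\to0$. For $R=U*\varrho$, maximizing over $w$ gives $H(d*\varrho-\nabla R)\le\Gamma$ everywhere. The function $R$ and its derivatives are bounded. As the support of $\varrho$ shrinks to the origin, $d*\varrho\to d$ uniformly. Since $H$ is Lipschitz, the formula follows.

If $d$ is a gradient, Eq. (3) gives $\Gamma=0$. Otherwise some closed polygon has positive circulation. Traversing it slowly preserves the circulation and makes $\int\|\dot\gamma\|^2$ arbitrarily small, so $\Gamma>0$. □

### B.2 A loop with a slow phase

For a closed curve, define

$$
\Sigma(\gamma)=-\int\langle d(\gamma),\dot\gamma\rangle\,du-2\epsilon\int\|\dot\gamma\|^2\,du,
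$$

with integrals over one period.

**Lemma 3.** *Under the assumptions of Theorem 2, suppose that $\Gamma>0$. There are a smooth embedded closed curve $\gamma$ of period $\tau$ and smooth $\tau$-periodic functions $\kappa_j\ge\epsilon$ such that $\|\dot\gamma\|_\infty\le1/2$ and $\|\kappa\|\le G/2$. They can be chosen so that the vector $\mu$ with $\mu_j=-(\kappa_j+\epsilon)\dot\gamma_j$ satisfies*

$$
\int_0^\tau\langle\mu-d(\gamma),\dot\gamma\rangle\,du=0,\qquad
\frac1\tau\int_0^\tau\|\mu\|\,du\ge\frac{\sqrt{G\Gamma}}{128}.
\tag{19}
$$

*Proof.* **An embedded loop.** Choose a curve whose value in Eq. (3) exceeds $\Gamma/2$. Deleting its constant pieces can only increase this value. Subdivide the remaining segments until any two either coincide or share at most an endpoint. Splitting the closed walk at repeated vertices decomposes it into simple polygons and segments traversed out and back.

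The integral and the duration are additive, so one of these pieces has value above $\Gamma/2$. An out-and-back segment has negative value, so this piece is a simple polygon. In particular, $n\ge2$.

Mollify the polygon in time. Adjacent edges do not point in opposite directions, so near each corner some linear functional has positive derivative along the mollified curve. Points at well-separated times remain distinct by uniform convergence. A sufficiently narrow mollifier therefore gives a smooth embedded loop $\gamma_0$ of period $\tau_0$, with $\|\dot\gamma_0\|_\infty\le1$ and value above $\Gamma/2$. It still contains a straight piece.

Let $\gamma_1(u)=\gamma_0(-u/2)$ and $\tau_1=2\tau_0$. Then $\|\dot\gamma_1\|_\infty\le1/2$ and $\Sigma(\gamma_1)>\Gamma\tau_1/4$.

**The slow phase.** Put $v=4\sqrt{\Gamma/G}$. The assumption on $G$ gives $v\le1/4$ and $\epsilon v^2\le\Gamma/16$. Slow down $\gamma_1$ by a smooth time change with derivative in $(0,1]$, obtaining a loop $\gamma_2$ of period $\tau=2\tau_1$. Choose this derivative to be a small constant on an interval $J$ of length $\tau_1$, so that $\gamma_2(J)$ lies in the straight piece and $\|\dot\gamma_2\|\le v/2$ on $J$. Slowing preserves circulation and reduces $\int\|\dot\gamma\|^2$, so $\Sigma(\gamma_2)\ge\Sigma(\gamma_1)$.

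Choose a basis vector $e_i$ that is not parallel to the straight piece. Choose a smooth function $0\le\chi\le1$, supported in the interior of $J$, with $\int\chi^3\ge3\tau_1/4$. On one period, set

$$
\gamma(u)=\gamma_2(u)+\frac vN\chi(u)\sin(Nu)\,e_i.
$$

For large $N$ this loop is embedded. Indeed, a linear functional that vanishes on $e_i$ has positive derivative along $J$, and the perturbed compact subarc stays away from the part of the loop outside $J$.

We have $\dot\gamma=\dot\gamma_2+v\chi\cos(Nu)e_i+O(1/N)$. For large $N$, this gives $\|\dot\gamma\|\le2v$ on $J$, and hence $\|\dot\gamma\|_\infty\le1/2$ everywhere. By the Riemann–Lebesgue lemma, as $N\to\infty$,

$$
\Sigma(\gamma)\to\Sigma(\gamma_2)-\epsilon v^2\!\int\chi^2\ge\frac{3\Gamma\tau_1}{16},\qquad
\int\chi\dot\gamma_i^2\to\int\chi\dot\gamma_{2,i}^2+\frac{v^2}2\int\chi^3\ge\frac{3v^2\tau_1}8.
$$

Fix $N$ so large that $\Sigma(\gamma)\ge\Gamma\tau_1/8$ and $\int\chi\dot\gamma_i^2\ge v^2\tau_1/3$. Equation (18) for the reversed curve, together with Proposition 1, gives $\Sigma(\gamma)\le2\Gamma\tau_1$.

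**The amplitudes.** Define

$$
\lambda=\frac{\Sigma(\gamma)}{\int\chi\dot\gamma_i^2}\le\frac{6\Gamma}{v^2}=\frac{3G}8,\qquad
\kappa_j=\epsilon+\lambda\chi\,\mathbf 1_{\{j=i\}}.
$$

Then $\|\kappa\|\le\sqrt n\,\epsilon+\lambda\le G/2$. The first integral in Eq. (19) equals $\Sigma(\gamma)-\lambda\int\chi\dot\gamma_i^2=0$. For the second,

$$
\int\|\mu\|\ge\lambda\int\chi|\dot\gamma_i|\ge\frac{\Sigma(\gamma)}{2v}\ge\frac{\Gamma\tau}{32v}=\frac{\tau\sqrt{G\Gamma}}{128}.\qquad\square
$$

### B.3 Proof of Theorem 2

For fixed $S$, the assumptions on $\alpha$ give $\max_tq_t=O(1/T)$ and $V_I=O(1/T)$, where $I=\{1,\dots,T\}$. In this proof, implied constants may depend on everything except $t$ and $T$.

**Upper bound.** Apply Eq. (4) with $C_{\rm b}s_t=B$, $\sigma=G$, and $R_t\equiv R$, where $R$ is as in Proposition 1. As $T\to\infty$, we have $\Omega_I\to0$. As $S\to\infty$, we have $\Delta_I/S\to0$. Take the infimum over $R$, and use $G+\epsilon\le2G$ and $\Phi\le\sqrt{n\delta}\,G$.

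**The lower bound $B$.** Start at a point $\phi_1$ where $\|d\|=B$. Choose a smooth, compactly supported loss with $\nabla\mathcal L(\phi_1)=-d(\phi_1)$, and take $\zeta_t=0$. Adam never moves, so $\mathcal W(d)\ge B$. This settles the case $\Gamma=0$. From now on, $\Gamma>0$.

**The loss.** Take $\gamma,\kappa,\mu$ from Lemma 3, and put $f(u)=\mu(u)-d(\gamma(u))$. On a tubular neighborhood of the loop, let $u(\phi)\in\mathbb R/\tau\mathbb Z$ be the parameter of the nearest point. Define

$$
\mathcal L(\phi)=\int_0^{u(\phi)}\langle f,\dot\gamma\rangle\,du+\big\langle f(u(\phi)),\,\phi-\gamma(u(\phi))\big\rangle.
$$

This is well defined by Eq. (19). On the loop, the terms of its gradient that contain $\nabla u$ cancel, so $\nabla\mathcal L(\gamma(u))=f(u)$. Multiply by a smooth cutoff that is supported in the neighborhood and equals one near the loop. The resulting loss is smooth and compactly supported, so it satisfies (i).

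**The gradients.** The field $\mu(\phi)=\nabla\mathcal L(\phi)+d(\phi)$ extends $\mu$ from the loop. Extend each $\kappa_j$ to a bounded Lipschitz function on $\mathbb R^n$, and replace it by $\max\{\kappa_j,\epsilon,|\mu_j|\}$. This changes nothing on the loop, where $|\mu_j|\le(\kappa_j+\epsilon)/2\le\kappa_j$. Start at $\phi_1=\gamma(0)$ and, given the history, draw

$$
\hat g_{t,j}=\pm\kappa_j(\phi_t)\quad\text{with probabilities}\quad\frac12\Big(1\pm\frac{\mu_j(\phi_t)}{\kappa_j(\phi_t)}\Big).
$$

Then (ii) holds with $d_t=d(\phi_t)$. Let $Q(\phi)=\operatorname{diag}(1/(\kappa_j(\phi)+\epsilon))$. The field $Q\mu$ is bounded and Lipschitz, and $\dot\gamma=-(Q\mu)(\gamma)$.

**Adam follows the loop.** Every update has length $O(1/T)$. The number $\hat\psi_{t,j}$ is an average of the values $\kappa_j(\phi_l)^2$, $l\le t$, with weights at most $b_2^{t-l}$. Hence $P_t=Q(\phi_t)+O(1/T)$. Moreover,

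$$
m_t=\hat g_t-\frac{b_1}{1-b_1}(m_t-m_{t-1}).
$$

The momenta are bounded, and the matrices $q_tQ(\phi_t)$ have size and total variation $O(1/T)$. Summation by parts therefore gives

$$
\phi_{t+1}=\phi_1-\sum_{l\le t}q_l(Q\mu)(\phi_l)-\sum_{l\le t}q_lQ(\phi_l)\zeta_l+O(1/T).
$$

With $u_t=\sum_{l<t}q_l$, the points $\gamma(u_t)$ satisfy the same relation without the martingale sum. By Doob's inequality, the maximal norm of that sum has second moment $O(\sum_lq_l^2)=O(1/T)$. The discrete Gronwall inequality yields

$$
\mathbb E\max_{t\le T}\|\phi_t-\gamma(u_t)\|^2=O(1/T).
$$

It follows that $\max_t\mathbb E\|\hat g_t\|^2=\max_t\mathbb E\|\kappa(\phi_t)\|^2\le G^2/4+o(1)$, so (iv) holds for large $T$. It also follows that

$$
\lim_{T\to\infty}\mathcal N_I=\frac1S\int_0^S\|\mu(u)-d(\gamma(u))\|\,du.
$$

Letting $S\to\infty$ and using Eq. (19) gives $\mathcal W(d)\ge\sqrt{G\Gamma}/128-B$. Together with $\mathcal W(d)\ge B$, this gives $B+\sqrt{G\Gamma}\le257\,\mathcal W(d)$, which implies the lower bound in Eq. (6). □

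## C Noise Schedules

### C.1 Proof of Corollary 1

Assumption 2 makes $R_t=\mathcal L_{s_t}-\mathcal L$ admissible with $L=L_0$. It also gives $d_t=\nabla R_t(\phi_t)$, so the term with $H$ in Eq. (4) is zero. Since the schedule rises and then falls,

$$
s_1+s_T+\sum_{t=2}^T|s_t-s_{t-1}|\le2s_{\max}.
$$

The two inequalities of Assumption 2 then give $\Delta_I\le\Delta\mathcal L+2C_0s_{\max}$ and $\sum_{t\ge2}\nu_t\le2C_{\rm b}s_{\max}$. □

### C.2 Proof of Corollary 2

Let $w=T^{-1/(2k+1)}$, so that the window has $\lceil wT\rceil$ updates. For large $T$, both $q_t$ and $s_t$ are nonincreasing on the window, and

$$
S_I\asymp Tw^{k+1}=w^{-k},\qquad
\max_{t\in I}q_t+V_I=O(w^k),\qquad
\max_{t\in I}s_t=O(w^{k\beta}).
$$

First take $R_t\equiv0$. Since $\mathcal L$ is bounded, $\Delta_I=O(1)$, and hence $\Delta_I/S_I+\Omega_I=O(w^k)$. Also $H(d_t)\le\sqrt n\,C_{\rm b}s_t=O(w^{k\beta})$ on $I$. For $\beta\ge1$, Eq. (4) gives

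$$
\mathcal N_I\le C\sqrt{(G+\epsilon)\Phi}+O(w^{k/2}).
$$

Under Assumption 2, take $R_t=\mathcal L_{s_t}-\mathcal L$ instead. Then $\Delta_I=O(1)$ and $\sum_{t>T_0}\nu_t=O(1)$, so again $\Delta_I/S_I+\Omega_I=O(w^k)$. The term with $H$ is now zero. The excess over the floor is $O(w^{k\beta}+w^{k/2})$, which is $O(w^{k/2})$ for $\beta\ge1/2$. Finally, $w^{k/2}=T^{-k/(4k+2)}$. □
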